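\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,booktabs}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}

\begin{document}

\title{The Price of Forgetting in Segmented Beamforming: Minimax Regret of Covariance Resets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An online segmented beamformer filters each snapshot with the Capon weights of one data window, and the start of that window only moves forward. This paper determines how closely any such rule can follow the best $K$-segment batch beamformer on an arbitrary bounded record of $T$ snapshots in dimension $p$. For large $V=T/K$, the minimax excess output power per segment is $\Theta(p\log^2V)$ for randomized rules. For deterministic rules it is $(p^2V)^{1/3}$, up to a factor $\log^{2/3}V$. Plain covariance resets attain both upper bounds, and the lower bounds allow arbitrary adaptive diagonal loading. Random resets therefore come within one logarithm of the rate known for mixtures of windows, and that logarithm is unavoidable. If the scene can react to the resets, the cube-root rate returns. A rule that may go back to an older window keeps a squared-logarithmic regret even then.
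\end{abstract}

\section{Introduction}

The Capon beamformer \cite{capon} minimizes output power subject to unit gain in a look direction. Its covariance matrix is estimated from past snapshots, so in a changing scene the processor has to decide which snapshots to discard.

Mittal, Corey, Cuji, Buck and Singer \cite{source} treat this decision as a segmentation problem. Their Batch Segmented Beamformer (BSB) finds the best partition of the record by Bellman's recursion \cite{bellman}. Their Online Segmented Beamformer (OSB) outputs the Capon weights of a single window and advances the start of that window when a split looks profitable. An advance is never undone. This design raises a basic question. How well can \emph{any} beamformer do if its means of adaptation is to choose when to forget?

Earlier guarantees fall on either side of this question. On individual sequences, a weighted average of filters started at different times has regret $O(p\log T)$ per segment \cite{willems,kozat,hazan}, but such an average is in general not the Capon beamformer of any window. Generic methods that sample one filter have square-root regret bounds \cite{gyorgy,plg}. Restart and window-selection rules are near optimal under stochastic models \cite{baby,huang}. In particular, Gafni, Iyengar and Zeevi \cite{gafni} track a piecewise-constant mean in independent noise with logarithmic regret per change, using deterministic restarts. On individual sequences, resetting on a clock gives $O(\sqrt{pV\log V})$ per segment, where $V$ is the mean segment length. A logarithmic bound for the OSB is stated in \cite{source}, but Section~\ref{sec:setup} explains why it cannot hold for the power that the OSB outputs.

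This paper answers the question, as summarized in Table~\ref{tab}. The main algorithm makes one randomly timed trial reset per epoch. Its timing is arranged so that the trial earns, on average, more than it costs. The analysis uses only superadditivity of the segment cost. The matching lower bound confronts the rule with short interference bursts that usually end before a reset pays off.

\begin{table}[t]
\caption{Regret per segment, with $V=T/K$. A tilde hides $\log^{2/3}V$. The last three rows are proved here.}
\label{tab}
\centering
\begin{tabular}{lll}
\toprule
Rule & Fixed record & Reactive scene\\
\midrule
Mixture of windows & $O(p\log V)$ & $O(p\log V)$\\
Periodic reset & $O(\sqrt{pV\log V})$ & $O(\sqrt{pV\log V})$\\
\midrule
Deterministic forgetting & $\tilde\Theta((p^2V)^{1/3})$ & $\tilde\Theta((p^2V)^{1/3})$\\
Randomized forgetting & $\Theta(p\log^2V)$ & $\tilde\Theta((p^2V)^{1/3})$\\
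Randomized, revocable & $O(p\log^2T)$ & $O(p\log^2T)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Signal Model}

The snapshots $\x_1,\dots,\x_T\in\mathbb{R}^p$ satisfy $\|\x_t\|\le1$ and are otherwise arbitrary. The steering vector satisfies $\|\bnu\|=1$. A causal beamformer selects $\w_t$ with $\w_t^\top\bnu=1$ before it sees $\x_t$, and outputs $z_t=\w_t^\top\x_t$.

Windows are half-open intervals $[s,t)$. Write
\[
\bR_{s,t}=\sum_{i=s}^{t-1}\x_i\x_i^\top,\qquad \bA_{s,t}=\bI+\bR_{s,t},
\]
and let $f_{s,t}(\w)=\w^\top\bR_{s,t}\w$ and $\|\bv\|_{\bA}^2=\bv^\top\bA\bv$. With $\Lambda=p\ln(1+T)$, every window satisfies $\ln\det\bA_{s,t}\le\Lambda$.

The benchmark weights obey a white-noise-gain constraint. For a fixed $B>1$ they lie in
\[
\cW_B=\{\w:\ \w^\top\bnu=1,\ \|\w\|\le B\}.
\]

\section{Capon Beamformer}

\subsection{Windowed Beamformer}

The Capon beamformer of the window $[s,t)$ with loading $\delta>0$ is
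\begin{equation}\label{eq:capon}
\frac{(\bR_{s,t}+\delta\bI)^{-1}\bnu}{\bnu^\top(\bR_{s,t}+\delta\bI)^{-1}\bnu}.
\end{equation}
Let $\w^B_{s,t}$ minimize $\|\w\|^2_{\bA_{s,t}}$ over $\cW_B$, and let $\psi_{s,t}$ be the minimum. By Lagrange duality, $\w^B_{s,t}$ has the form \eqref{eq:capon} for some $\delta\ge1$ \cite{cox}. First-order optimality gives
\begin{equation}\label{eq:pyth}
\|\w\|^2_{\bA_{s,t}}\ge\psi_{s,t}+\|\w-\w^B_{s,t}\|^2_{\bA_{s,t}},\qquad \w\in\cW_B.
\end{equation}

The segment cost is $\cE_B(s,t)=\min_{\cW_B}f_{s,t}$. The subscript is omitted when it is $B$. We have $\cE(s,s)=0$ and $\cE(s,t)\le\psi_{s,t}\le\cE(s,t)+B^2$. For $s\le t\le u$,
\begin{gather}
\cE(s,u)\ge\cE(s,t)+\cE(t,u),\label{eq:super}\\
0\le\cE(s,t+1)-\cE(s,t)\le B^2.\label{eq:incr}
\end{gather}

\subsection{Cost of a Reset}

The following is the standard log-determinant bound for recursive least squares \cite{azoury}, in constrained form.

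\textbf{Lemma 1.} \textit{Let $c_B=B^2(1+\Lambda)$. For every window $[s,u)$,}
\[
\sum_{t=s}^{u-1}(\x_t^\top\w^B_{s,t})^2\le\cE_B(s,u)+c_B.
\]

\textbf{Proof.} Put $z=\x_t^\top\w^B_{s,t}$ and $h=\x_t^\top\bA_{s,t}^{-1}\x_t$. By \eqref{eq:pyth},
\[
\psi_{s,t+1}-\psi_{s,t}\ge\min_{\bv}\big[\|\bv\|^2_{\bA_{s,t}}+(z+\bv^\top\x_t)^2\big]=\frac{z^2}{1+h}.
\]
Since $z^2\le B^2$, this gives $z^2\le\psi_{s,t+1}-\psi_{s,t}+B^2\ln(1+h)$. Sum over $t$ and use $1+h=\det\bA_{s,t+1}/\det\bA_{s,t}$. \hfill$\square$

\section{Segmented Beamforming}

\subsection{Window Rules}

A \emph{window rule} selects a start $s_t\le t$ and a loading $\delta_t>0$, and uses the weights \eqref{eq:capon} of $[s_t,t)$. These choices may depend on all earlier snapshots and on private randomness. A \emph{forgetting rule} is a window rule whose starts $s_t$ never decrease. A \emph{reset rule} has $s_t\in\{s_{t-1},t\}$. The intervals between its resets are called \emph{blocks}. The OSB and all sliding-window beamformers are deterministic forgetting rules.

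For $a\le s\le t$, define the \emph{split gain}
\[
g_a(s,t)=\cE(a,t)-\cE(a,s)-\cE(s,t)\ge0.
\]
It is known before $\x_t$ arrives.

\subsection{Randomized Resets}

Let $c=c_B$. Algorithm~\ref{alg:rand} divides time into epochs. In the epoch with first index $a$, a start $s>a$ \emph{matures} at time
\[
\sigma(s)=\min\{t>s:\ g_a(s,t)\ge20c\},
\]
which may be infinite. Each start receives a mass
\begin{equation}\label{eq:mass}
\mu_t=\frac1T+2\sum_{a<s<t,\ \sigma(s)=t}\mu_s,\qquad M_t=\sum_{a<s\le t}\mu_s.
\end{equation}
A start that matures thus passes twice its mass to the present. The epoch ends when the total mass reaches one. Until then, the masses serve as probabilities for a single trial reset. A second reset follows if the chosen start matures.

Small probabilities that grow with past success also appear in \cite{kapralov}, and randomly scheduled trials are used in nonstationary bandits \cite{wei}. Like the OSB, Algorithm~\ref{alg:rand} monitors the costs of all candidate starts in the current epoch. Only one window produces the output.

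\begin{algorithm}[t]
\caption{Randomized Reset Beamformer}\label{alg:rand}
\begin{algorithmic}[1]
\State $a\gets1$, $s\gets1$, $S\gets$ none; draw $U$ uniformly from $[0,1)$
\For{$t=1$ \textbf{to} $T$}
 \If{$t>a$}
  \State Compute $\mu_t$ and $M_t$ from \eqref{eq:mass}
  \If{$M_t\ge1$} \Comment{New epoch}
   \State $a\gets t$, $s\gets t$, $S\gets$ none; redraw $U$
  \ElsIf{$S=$ none and $M_t>U$} \Comment{Trial reset}
   \State $S\gets t$, $s\gets t$
  \ElsIf{$S\ne$ none and $\sigma(S)=t$}
   \State $s\gets t$
  \EndIf
 \EndIf
 \State $z_t\gets\x_t^\top\w^B_{s,t}$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Deterministic Resets}

Algorithm~\ref{alg:det} lets its weights range over the larger set $\cW_{2B}$. It uses $c=c_{2B}$, $q=\lceil p\log_2(1+T)\rceil+1$ and an integer period $N\ge2c$. In the epoch with first index $a$, the profit of the block that starts at $b$ is
\[
G_a(b,t)=\cE_B(a,t)-\cE_B(a,b)-\cE_{2B}(b,t)\ge0.
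\]
A reset is triggered by profit, by the clock, or by the determinant-doubling test of \cite{abbasi}.

\begin{algorithm}[t]
\caption{Deterministic Reset Beamformer}\label{alg:det}
\begin{algorithmic}[1]
\State $a\gets1$, $b\gets1$, $k\gets0$
\For{$t=1$ \textbf{to} $T$}
 \If{$G_a(b,t)\ge2c$} \Comment{Profit reset}
  \State $b\gets t$, $k\gets k+1$
  \If{$k=q$} \Comment{New epoch}
   \State $a\gets t$, $k\gets0$
  \EndIf
 \ElsIf{$\det\bA_{a,t}>2\det\bA_{a,b}$ or $t-b=N$}
  \State $b\gets t$
 \EndIf
 \State $z_t\gets\x_t^\top\w^{2B}_{b,t}$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Revocable Windows}\label{sec:rev}

The third rule may return to an older start. Fix $\alpha\in(0,1)$ and $T\ge3$, and set
\begin{gather*}
L=\ln(T/\alpha),\qquad \gamma=\min\{1/3,\ L/\Lambda\},\\
\eta=\gamma/(700B^2L),\qquad \Gamma=3L/\eta.
\end{gather*}
A start $j\le t$ is \emph{live} at time $t$ if $g_j(s,u)<2\Gamma$ for all $j<s<u\le t$. The start $t$ is always live. Write $\ell_{s,t}=(\x_t^\top\w^B_{s,t})^2$. The rule draws $s_t$ among the live starts with probability proportional to
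\begin{equation}\label{eq:omega}
\omega_{s,t}=(\det\bA_{s,t})^{-\gamma}\exp\Big(\eta\sum_{i=s}^{t-1}(z_i^2-\ell_{s,i})\Big),
\end{equation}
and uses $\w^B_{s_t,t}$. The liveness test resembles the pruning in \cite{pelt}. The determinant acts as a second-order correction of the kind used in \cite{steinhardt}.

\section{Theoretical Analysis}

\subsection{Problem Setup}\label{sec:setup}

Let $J_K$ be the least total cost $\sum\cE_B$ of a partition of $[1,T+1)$ into at most $K$ intervals. The BSB objective with penalty $C$, under the norm constraint, is $\min_K(J_K+KC)$. The regret of a rule is
\[
\Reg_K=\sum_{t=1}^Tz_t^2-J_K.
\]
A \emph{fixed record} is chosen before the rule draws its random numbers. A \emph{reactive scene} may choose $\x_t$ after seeing $s_1,\dots,s_{t-1}$.

\textbf{Theorem 1 (Price of Forgetting).} \textit{Fix $B\ge3$. There is a constant $V_0$ such that the following holds whenever $p\ge4$, $K\ge3$ and $V=T/K\ge\max\{V_0,p^8\}$. All constants depend only on $B$.}

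\textit{(a) For randomized forgetting rules and fixed records, the minimax expected regret is}
\[
\Theta(Kp\log^2V).
\]

\textit{(b) For deterministic forgetting rules and fixed records, and also for all forgetting rules and reactive scenes, the minimax expected regret is}
\[
\Omega\big(K(p^2V)^{1/3}\big)\quad\text{and}\quad O\big(K(p^2V\log^2V)^{1/3}\big).
\]
\textit{Reset rules attain both upper bounds.}

Part (b) applies to the OSB. With fixed parameters, its output power can exceed the batch objective by order $T^{1/3}$, and removing the norm constraint from the benchmark only widens this gap. The logarithmic bound in \cite[Theorem~1]{source} therefore does not hold for the output power. The potential analyzed there credits a new window from its start, whereas the output comes from the old window until the switch is made.

The upper bounds of Theorem 1 are proved in Sections~\ref{sec:rand} and~\ref{sec:det}, and the lower bounds in Section~\ref{sec:lower}.

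\subsection{Regret Bound for Randomized Resets}\label{sec:rand}

\textbf{Theorem 2 (Randomized Reset Bound).} \textit{Let $c=c_B$ and $\alpha\in(0,1)$. On every fixed record, with probability at least $1-\alpha$, Algorithm~\ref{alg:rand} satisfies, for all $K\ge1$,}
\[
\Reg_K\le c\big[21(K-1)\log_2(2T)+6+20\ln(1/\alpha)\big].
\]
\textit{The expected regret satisfies the same bound without the last term.}

\textbf{Proof.} The masses and the epochs depend only on the record. Fix an epoch $[a,b)$ and write $g=g_a$. Then $M_{b-1}<1$, and $M_b\ge1$ unless the epoch is the last one.

\subsubsection{Split Gains Within an Epoch}
We claim that
\begin{equation}\label{eq:H}
g(s,t)\le H:=21c\log_2(2T),\qquad a<s<t\le b.
\end{equation}
By \eqref{eq:super}, $g(s,u)\le g(s,t)+g(t,u)$. By \eqref{eq:incr}, $g(s,t+1)\le g(s,t)+c$, so $g(s,t)\le21c$ for $s\le t\le\sigma(s)$.

Put $r_0=s$ and $r_{i+1}=\sigma(r_i)$, and let $k$ be the last index with $r_k<t$. The two facts above give $g(s,t)\le21c(k+1)$. Recursion \eqref{eq:mass} gives $2^k/T\le\mu_{r_k}\le M_{b-1}<1$. Hence $k<\log_2T$, which proves \eqref{eq:H}.

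\subsubsection{Success Probability}
For $a<s<b$, the trial reset occurs at $s$ with probability $\mu_s$. Call the epoch a \emph{success} if a trial reset occurs at some $S<b$ with $\sigma(S)\le b$, and let $\pi$ be the probability of success. For an epoch other than the last, summing \eqref{eq:mass} gives
\[
1\le M_b=\frac{b-a}{T}+2\pi.
\]
Call such an epoch \emph{regular} if $b-a\le T/2$. A regular epoch has $\pi\ge1/4$, and at most two epochs are not regular.

\subsubsection{Cost of an Epoch}
An epoch contains at most three blocks. By \eqref{eq:super}, their segment costs sum to at most $\cE(a,b)$. On success, with $\sigma=\sigma(S)$, the sum is
\begin{align*}
&\cE(a,S)+\cE(S,\sigma)+\cE(\sigma,b)\\
&\qquad\le\cE(a,\sigma)-20c+\cE(\sigma,b)\le\cE(a,b)-20c.
\end{align*}
By Lemma 1, the output power over the epoch is at most $\cE(a,b)+Y$, where $Y=3c-20c\,\mathbf{1}\{\text{success}\}$.

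The variables $Y$ of different epochs are independent. For a regular epoch, $\E Y<0$ and
\[
\E e^{Y/(20c)}\le e^{3/20}\Big(\frac34+\frac1{4e}\Big)<1.
\]
Thus $\sum Y$ has mean at most $6c$. By Markov's inequality, it is at most $6c+20c\ln(1/\alpha)$ with probability at least $1-\alpha$.

\subsubsection{Synthesis}
Take a partition attaining $J_K$. Let $\tau_1<\dots<\tau_j$ be its boundaries strictly inside $[a,b)$, and put $\tau_0=a$ and $\tau_{j+1}=b$. Telescoping gives
\[
\cE(a,b)=\sum_{i=0}^j\cE(\tau_i,\tau_{i+1})+\sum_{i=1}^jg(\tau_i,\tau_{i+1}).
\]
The second sum is at most $jH$. Sum over the epochs and apply \eqref{eq:super} inside each segment of the partition. This gives $\sum\cE(a,b)\le J_K+(K-1)H$, which completes the proof. \hfill$\square$

In particular, the expected output power is at most the BSB objective with penalty $C=21c\log_2(2T)=O(p\log^2T)$, and the rule need not know $K$. Apart from Lemma 1, the proof uses only \eqref{eq:super} and \eqref{eq:incr}. It therefore solves online segmentation for any superadditive cost with increments in $[0,c]$ and a fee $c$ per block.

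To obtain the upper bound of Theorem 1(a), split the record into $K$ parts of length at most $\lceil V\rceil$ and run a fresh copy of the algorithm on each. The parts cut the optimal partition into fewer than $2K$ pieces, whose costs sum to at most $J_K$. Now $c=O(p\log V)$, so the expected regret is $O(Kp\log^2V)$.

\subsection{Regret Bound for Deterministic Resets}\label{sec:det}

\textbf{Theorem 3 (Deterministic Reset Bound).} \textit{Let $c=c_{2B}$. On every record and for all $K\ge1$, Algorithm~\ref{alg:det} satisfies}
\[
\Reg_K\le\frac{cT}{N}+2qcK+80BK\sqrt{cN}.
\]

\textbf{Proof.} The key point is that a change hidden inside a block costs order $\sqrt N$, although the block can have length $N$.

\subsubsection{Gradients Within a Block}
Let $[b,b')$ be a block of the epoch that starts at $a$, and put $\w^\circ=\w^B_{a,b}$. We claim that, for $\bv\perp\bnu$ with $\|\bv\|\le B$,
\begin{equation}\label{eq:grad}
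|\bv^\top\bR_{b,t}\w^\circ|\le5B\sqrt{cN},\qquad b\le t\le b'.
\end{equation}
Take $b\le t<b'$, write $\bR=\bR_{b,t}$, and let $\bar\w$ minimize $f_{a,t}$ over $\cW_B$. Then
\[
G_a(b,t)=[f_{a,b}(\bar\w)-\cE_B(a,b)]+[f_{b,t}(\bar\w)-\cE_{2B}(b,t)].
\]
Both brackets are nonnegative, and their sum is less than $2c$.

The first bracket and \eqref{eq:pyth} give $\|\bar\w-\w^\circ\|^2_{\bA_{a,b}}\le2c+B^2\le3c$. The eigenvalues of $\bA_{a,b}^{-1}\bA_{a,t}$ are at least one and have product at most two. Hence $\bR\preceq\bA_{a,b}$. Since $\bv^\top\bR\bv\le B^2N$, Cauchy--Schwarz gives
\[
|\bv^\top\bR(\bar\w-\w^\circ)|\le B\sqrt{3cN}.
\]

For $\epsilon=\sqrt{2c/(B^2N)}\le1$, both vectors $\bar\w\pm\epsilon\bv$ lie in $\cW_{2B}$. The second bracket then gives $2\epsilon|\bv^\top\bR\bar\w|\le2c+\epsilon^2B^2N$, so
\[
|\bv^\top\bR\bar\w|\le B\sqrt{2cN}.
\]
For $t=b'$, one more snapshot adds at most $B^2\le B\sqrt{cN}$. Since $\sqrt3+\sqrt2+1<5$, this proves \eqref{eq:grad}.

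\subsubsection{Changes Within a Block}
For $\w\in\cW_B$, take $\bv=(\w-\w^\circ)/2$. For $b\le s\le t\le b'$, convexity and \eqref{eq:grad} give
\[
f_{s,t}(\w^\circ)-f_{s,t}(\w)\le-4\bv^\top\bR_{s,t}\w^\circ\le H':=40B\sqrt{cN}.
\]
Suppose that $j$ boundaries of the optimal partition fall strictly inside the block and cut it into pieces. Then
\begin{equation}\label{eq:block}
\cE_{2B}(b,b')\le\sum_{\text{pieces}}\cE_B+2jH'.
\end{equation}
For $j=0$ this is immediate. For $j\ge1$, use $\cE_{2B}(b,b')\le f_{b,b'}(\w^\circ)$ and $j+1\le2j$.

\subsubsection{Synthesis}
By Lemma 1, the output power over a block is at most its cost $\cE_{2B}$ plus a fee $c$. At most $T/N$ blocks are ended by the clock. Each epoch has at most $2q$ other blocks: at most $q$ are ended by profit, at most $q-1$ by the determinant test, and at most one by the end of the record.

Consider an epoch $[a,a')$ that is not the last and has no boundary of the optimal partition strictly inside it. Telescoping over its blocks gives
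\[
\sum\cE_{2B}=\cE_B(a,a')-\sum G_a\le\cE_B(a,a')-2qc.
\]
This saving pays the fees of its $2q$ other blocks. At most $K$ epochs remain. For these, pay the fees and apply \eqref{eq:block} to each block. Finally, apply \eqref{eq:super} inside each segment of the partition. \hfill$\square$

To obtain the upper bound of Theorem 1(b), again run fresh copies on $K$ parts, with $N=\lceil c^{1/3}V^{2/3}\rceil$ and $c,q=O(p\log V)$. The regret is $O(K(c^2V)^{1/3}+Kqc)$. For $V\ge\max\{V_0,p^8\}$ we have $N\ge2c$, and the first term dominates. The bound holds on every record, so it also holds against reactive scenes.

\subsection{Lower Bound Derivation}\label{sec:lower}

Both lower bounds use one random scene with different parameters. The scene does not depend on the rule's random seed except through the observed starts. We condition on that seed and treat the rule as deterministic. The rule's weights need not satisfy any norm constraint.

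\subsubsection{The Scene}
Choose orthonormal coordinates whose first vector is $\bnu$. Write $\x=(y,\bu)/\sqrt5$ and $\w=(1,-\bth)$, and measure power in units of $1/5$. After rescaling $\delta$, the weights \eqref{eq:capon} become
\[
\bth=\Big(\delta\bI+\sum\bu\bu^\top\Big)^{-1}\sum y\bu,
\]
with sums over the window, and the loss is $(y-\bth^\top\bu)^2$.

Let $m=\lfloor(p-2)/2\rfloor\ge p/5$. In the space of $\bu$, fix a unit vector $\be$ and $m$ planes, all mutually orthogonal, with an orthonormal basis in each plane. The weights $\bth=\be$ and $\bth=2\be$ are both admissible for $B\ge3$. There are four kinds of snapshot.
\begin{itemize}
\item \emph{Plain:} $(y,\bu)=(1,\be)$.
\item \emph{Burst:} $(y,\bu)=(2,\be)$.
\item \emph{Dither in plane $j$:} $y$ is a fair random sign, and $\bu$ is a unit vector of plane $j$ orthogonal to $\mathbf{Z}_j$. Here $\mathbf{Z}_j$ is the sum of $y\bu$ over the earlier dithers of plane $j$ in the current round.
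\item \emph{Test:} a plain snapshot with probability $1/2$. Otherwise $y=0$ and $\bu$ is uniform over the $2m$ basis vectors of the planes.
\end{itemize}
After $k$ dithers in plane $j$, $\|\mathbf{Z}_j\|=\sqrt k$ exactly. Orthogonal steps of this kind are used in \cite{abernethy}.

A \emph{round} has three stages:
\begin{enumerate}
\item $N$ plain snapshots;
\item $n$ slots, of which the first $\beta\ge1$ are bursts and the rest are plain;
\item $P\ge N$ pairs, each a dither followed by a test, with the dithers cycling through the planes.
\end{enumerate}
Throughout, $N\ge\max\{m^4,2mn\}$. The record consists of $k_0=\lfloor(K-1)/2\rfloor\ge K/4$ groups of rounds. Each group has length at most $V$, and all unused slots are plain.

Call a burst stage \emph{full} if $\beta=n$. The benchmark can use $2\be$ on one full burst stage per group and $\be$ elsewhere. This takes at most $K$ segments and saves $n$ on each such stage. Hence, in our units,
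\begin{equation}\label{eq:reglow}
\Reg_K\ge\sum_t\Delta_t+n\cdot\#\{\text{groups with a full stage}\},
\end{equation}
where $\Delta_t=(y_t-\bth_t^\top\bu_t)^2-(y_t-\be^\top\bu_t)^2$.

The matrix $\sum\bu\bu^\top$ is block diagonal. Suppose the window holds $n_0$ snapshots along $\be$, of which $D$ are bursts, and $n_j$ snapshots in plane $j$. Let $\mathbf{b}_j$ be the sum of $y\bu$ over the latter. The components of $\bth$ along $\be$ and in plane $j$ satisfy
\begin{equation}\label{eq:comp}
\theta^{(0)}=\frac{n_0+D}{n_0+\delta},\qquad\|\bth^{(j)}\|\ge\frac{\|\mathbf{b}_j\|}{n_j+\delta}.
\end{equation}

Let $\bar\Delta_t$ be the average of $\Delta_t$ over the dither sign or test choice drawn at time $t$, if there is one. Then $\E\bar\Delta_t=\E\Delta_t$. At plain snapshots and dithers, $\bar\Delta_t\ge0$. At bursts, $\bar\Delta_t\ge-1$. At tests,
\begin{equation}\label{eq:test}
\bar\Delta_t=\frac12(1-\theta^{(0)})^2+\frac1{4m}\sum_{j=1}^m\|\bth^{(j)}\|^2.
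\end{equation}

\subsubsection{Long Windows Gain Little}
Consider a burst whose window contains the whole first stage of the current round. Suppose the window contains $r\ge1$ complete first stages. It then meets at most $r+1$ burst stages, so
\[
\theta^{(0)}-1\le\frac D{n_0}\le\frac{(r+1)n}{rN}\le\frac{2n}N.
\]
At such a burst,
\begin{equation}\label{eq:long}
\Delta_t=(1-\theta^{(0)})^2+2(1-\theta^{(0)})\ge-4n/N.
\end{equation}

\subsubsection{Short Windows Pay at Every Test}
The next lemma holds for every loading and for every start inside the round, however they were selected.

\textbf{Lemma 2.} \textit{Let $\rho=1/1152$. At the $i$-th test of a round, with $i\ge N$, suppose that the window starts inside that round. Then $\bar\Delta_t\ge\rho m/i$.}

\textbf{Proof.} Since $i\ge m^4$, we have $\rho m/i\le\rho/m^3$. An empty window gives $\bth=\mathbf{0}$ and $\bar\Delta_t=1/2$.

Otherwise the window holds $d\ge1$ dithers and at most $d$ tests, so $\sum_{j\ge1}n_j\le2d$. If it lies within the third stage, then $n_0\le d$ and $D=0$. If it does not, then $d=i\ge N$, $n_0\le N+n+d$ and $D\le n$. In both cases,
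\[
n_0\le3d,\qquad D\le d/(2m).
\]

\emph{Case 1: $\delta\ge d/m$.} By \eqref{eq:comp},
\[
1-\theta^{(0)}=\frac{\delta-D}{n_0+\delta}\ge\frac{\delta/2}{(3m+1)\delta}\ge\frac1{8m}.
\]
Thus $\bar\Delta_t\ge1/(128m^2)$.

\emph{Case 2: $\delta<d/m$ and $d<m$.} The plane of the latest dither has exactly one dither in the window. For this plane, $\|\mathbf{b}_j\|=1$ and $n_j+\delta\le2d+1\le2m$. Thus $\bar\Delta_t\ge1/(16m^3)$.

\emph{Case 3: $\delta<d/m$ and $d\ge m$.} Plane $j$ has $d_j\ge d/(2m)$ dithers in the window, and $k_j\le2i/m$ dithers in the round so far. The vector $\mathbf{b}_j$ is a difference of two values of $\mathbf{Z}_j$. Hence
\[
\|\mathbf{b}_j\|\ge\sqrt{k_j}-\sqrt{k_j-d_j}\ge\frac{d_j}{2\sqrt{k_j}}\ge\frac{d}{\sqrt{32mi}}.
\]
Jensen's inequality gives $\sum_{j\ge1}(n_j+\delta)^{-2}\ge m^3/(9d^2)$. By \eqref{eq:comp}, $\sum_j\|\bth^{(j)}\|^2\ge m^2/(288i)$, and \eqref{eq:test} gives the claim. \hfill$\square$

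Say that the rule \emph{drops} at a burst if its window starts after the first slot of the current round. Let $F$ be the event that it drops at some burst of the round. Let $\beta'$ count the bursts from the first such burst onward, with $\beta'=0$ if there is none.

The start never moves back, so on $F$ Lemma 2 applies to all tests with $N\le i\le P$. Together with \eqref{eq:long}, this gives
\begin{equation}\label{eq:master}
\sum_{\text{round}}\bar\Delta_t\ge-\frac{4n^2}N-\beta'+\mathbf{1}_F\,\rho m\ln\frac PN.
\end{equation}

\subsubsection{Proof of the Lower Bound in (a)}
Give each group $Q$ rounds, with
\begin{gather*}
N=\lceil V^{1/2}\rceil,\qquad P=\lfloor V^{3/4}/4\rfloor,\qquad Q=\lfloor V^{1/4}\rfloor,\\
\lambda=\rho m\ln(P/N),\qquad n=\lceil\tfrac12\lambda\ln Q\rceil=\Theta(p\log^2V).
\end{gather*}
Recall that $m\le V^{1/8}$. For large $V_0$ we have $\lambda\ge2$, $n\le V^{1/4}/40$ and $N\ge\max\{m^4,2mn\}$, and a group has length at most $V$.

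Draw the burst lengths independently, with
\[
\Pr(\beta\ge j)=(1-1/\lambda)^{j-1},\qquad1\le j\le n.
\]
The event that the first drop occurs at the $j$-th burst is the intersection of $\{\beta\ge j\}$ with an event independent of $\beta$. Given that event, $\beta'=\beta-j+1$ has mean at most $\lambda$. Therefore $\E\beta'\le\lambda\Pr(F)$.

By \eqref{eq:master} and the choice of $\lambda$, a round contributes at least $-4n^2/N$ in expectation. A group therefore contributes at least $-4Qn^2/N\ge-n/10$.

A burst stage is full with probability
\[
(1-1/\lambda)^{n-1}\ge e^{-2(n-1)/\lambda}\ge1/Q.
\]
Each group thus has a full stage with probability at least $1-1/e>3/5$. By \eqref{eq:reglow},
\[
\E\,\Reg_K\ge k_0n/2=\Omega(Kp\log^2V).
\]
This scene is independent of the rule. After averaging over the rule's seed, some fixed record has at least this expected regret. \hfill$\square$

\subsubsection{Proof of the Lower Bound in (b)}
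Set
\[
n=\lfloor(m^2V)^{1/3}\rfloor,\quad N=\lceil8n^2/m\rceil,\quad P=\lceil e^{2/\rho}\rceil N,
\]
and allow $Q=\lfloor V/(N+n+2P)\rfloor$ rounds per group. For $V\ge\max\{V_0,p^8\}$ we have $N\ge\max\{m^4,2mn\}$, $n\ge m$ and $Q=\Omega((V/m)^{1/3})$.

The scene now reacts. It ends the burst stage's bursts immediately after the first drop, so $\beta'=\mathbf{1}_F$. If a round has no drop, its burst stage is full, and all slots of the group after that round are plain.

Since $4n^2/N\le m/2$ and $\rho m\ln(P/N)\ge2m$, inequality \eqref{eq:master} shows that a round contributes at least $m/2$ if it has a drop, and at least $-m/2$ otherwise. There are two possibilities for a group.
\begin{itemize}
\item All $Q$ rounds have drops, and the group contributes at least $Qm/2$.
\item One round has no drop. Including the saving in \eqref{eq:reglow}, the group contributes at least $n-m/2\ge n/2$.
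\end{itemize}
Both amounts are $\Omega((p^2V)^{1/3})$. Summing over the $k_0$ groups proves the bound for reactive scenes. Against a deterministic rule, some realization of the scene has at least the mean regret, and that realization is a fixed record. This completes the proof of Theorem 1. \hfill$\square$

\subsection{Regret Bound for Revocable Windows}

The lower bounds use the fact that a drop cannot be undone. Without that restriction, a single random window suffices even against reactive scenes.

\textbf{Theorem 4 (Revocable Window Bound).} \textit{Against every reactive scene, with probability at least $1-\alpha$, the rule of Section~\ref{sec:rev} satisfies, on all windows $[j,t)$,}
\[
\sum_{i=j}^{t-1}z_i^2-\cE(j,t)\le\Gamma=O\big(B^2p\log^2(T/\alpha)\big).
\]
\textit{In particular, $\Reg_K\le K\Gamma$ for all $K$.}

\textbf{Proof.} Note that $B^2\le c_B\le L/\eta$ and $\gamma\Lambda\le L$.

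\subsubsection{Live Windows Nearly Agree}
Let $j$ be the oldest live start at time $t$, and let $s>j$ be live. By \eqref{eq:pyth},
\begin{align*}
\|\w^B_{j,t}-\w^B_{s,t}\|^2_{\bA_{s,t}}&\le\psi_{j,t}-f_{j,s}(\w^B_{j,t})-\psi_{s,t}\\
&\le B^2+g_j(s,t)\le7L/\eta.
\end{align*}
Put $h_s=\x_t^\top\bA_{s,t}^{-1}\x_t\le1$ and $\phi_s=\ln(1+h_s)\ge h_s/2$. Cauchy--Schwarz gives
\begin{equation}\label{eq:agree}
(\ell_{s,t}-\ell_{j,t})^2\le4B^2\cdot\frac{7L}\eta h_s\le\frac{56B^2L}\eta\phi_s.
\end{equation}

\subsubsection{A Supermartingale}
Condition on the past and on $\x_t$. Let $s$ and $s'$ be independent draws from the distribution of $s_t$, and put
\[
X=\eta(\ell_{s',t}-\ell_{s,t})-\gamma\phi_s\le1.
\]
Then $\E X=-\gamma\E\phi_s$. Also $\E(\ell_{s',t}-\ell_{s,t})^2\le2\E(\ell_{s,t}-\ell_{j,t})^2$. By \eqref{eq:agree} and $\phi_s\le1$,
\[
\E X^2\le(224\eta B^2L+2\gamma^2)\E\phi_s\le\gamma\E\phi_s.
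\]
Since $e^X\le1+X+X^2$, it follows that $\E e^X\le1$. By \eqref{eq:omega}, $\E e^X$ is the expected factor by which this step multiplies the total weight of the live starts.

Give each start the weight one until it appears, and freeze its weight once it is no longer live. The sum of all $T$ weights is then a nonnegative supermartingale with initial value $T$. By Ville's inequality, with probability at least $1-\alpha$ it never exceeds $T/\alpha$.

\subsubsection{Synthesis}
Work on this event and use induction on the window length. If $j$ is live at time $t-1$, then $\ln\omega_{j,t}\le L$. By Lemma 1, the regret on $[j,t)$ is at most $(L+\gamma\Lambda)/\eta+c_B\le\Gamma$.

Otherwise there are $j<s<u<t$ with $g_j(s,u)\ge2\Gamma$. By \eqref{eq:super},
\[
\cE(j,t)\ge\cE(j,s)+\cE(s,u)+\cE(u,t)+2\Gamma.
\]
The induction hypothesis for the three shorter windows bounds the regret by $3\Gamma-2\Gamma=\Gamma$. \hfill$\square$

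\section{Conclusion}

A Capon beamformer that only discards data can follow the batch segmented beamformer with regret $\Theta(p\log^2V)$ per segment, provided that the timing of its resets is random. One logarithm is the cost of relearning the weights after a reset. The other is the number of doublings needed to raise the probability of a reset from $1/V$ to a constant. Deterministic timing raises the regret to $(p^2V)^{1/3}$, up to a factor $\log^{2/3}V$, whatever change detector is used.

These are worst-case results. The constants are large, especially in the lower bounds, and no claim is made about measured data. Closing the factor $\log^{2/3}V$ remains open, as does deciding whether revocable windows can reach the rate $p\log V$ of mixtures.

\end{document}
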